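\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\rd{\mathrm{d}}
\def\wc{\rightsquigarrow}
\def\hb{\widehat{\beta}}
\def\hu{\widehat{u}}
\def\cS{\mathcal{S}}
\def\cK{\mathcal{K}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\cZ{\mathcal{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title[The sequence of models along the regularization path]{Weak convergence of the sequence of models selected along the regularization path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In fixed dimension, the normalized $\ell^1$ regularization path of a regression M-estimator has the same weak limit, up to constants, for all the usual losses. We ask whether this remains true of the ordered list of models that the path visits. Within a class of Lipschitz convex losses, it does when the derivative of the loss is absolutely continuous. It fails for least absolute deviations and the other piecewise linear losses. There the list still converges, but each change of model of the limit path is replaced by a random odd number of entries and exits of one variable. These numbers are conditionally independent, and we identify their laws in terms of a Poisson hyperplane process. For a general loss we find the limit of the mean number of changes. Its excess over that of the limit path is governed by the singular part of the second derivative of the loss, and can be positive for a continuously differentiable loss.
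\end{abstract}

\maketitle

\section{Introduction}

Consider the linear model $y_k=x_k^T\beta+\varepsilon_k$ with $\beta\in\R^p$, and a convex loss $\rho$. For each penalty weight $t\geq0$, let $\hb_n(t)$ be any minimizer of
\begin{equation}\label{eq:contrast}
\phi\mapsto\frac1n\sum_{k=1}^n\rho(y_k-x_k^T\phi)+\frac{t}{\sqrt n}\,\|\phi\|_1\;.
\end{equation}
The dimension $p$ and an upper bound $L>0$ on $t$ are fixed throughout.

Knight and Fu \cite{KF} found the limit law of $\sqrt n(\hb_n(t)-\beta)$ for the square loss and one value of $t$. Germain and Roueff \cite{GR} proved that this convergence holds for the whole path. They also showed that the form of the limit is the same for a wide class of losses, including least absolute deviations (LAD).

A path is often read through the order in which variables enter and leave it \cite{EHJT}. Call the sign vector of $\phi$ its \emph{model}. The model of $\hb_n(t)$ can change only at a \emph{knot}, where the optimality constraint of a vanishing coordinate is saturated (see Section~\ref{sec:knots}). Let $K_n$ be the number of knots in $(0,L)$. Let $\cS_n$ be the list of the models on the successive intervals between them, taken empty if $K_n=\infty$. Does $\cS_n$ converge, and is its limit again the same for all losses?

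Since the sign is discontinuous, this does not follow from \cite{GR}. The closest result that we know is due to Hejn\'y, Wallin and Bogdan \cite{HWB}, who prove convergence of the model at a fixed penalty weight for general losses. A fixed weight, however, does not see what happens close to the knots. Other work on the steps of a path gives algorithms \cite{RZ,LZ}, worst-case counts \cite{MY}, or an upper bound on the number of breakpoints of the regression quantile process \cite{Por}. Here we obtain the limit of the whole list, under the following conditions.

\begin{assumption}\label{ass:main}\quad
\begin{enumerate}[(i)]
\item The $x_k$ are i.i.d., have a density, and $\E|x_1|^3<\infty$. We set $C=\E[x_1x_1^T]$.
\item The $\varepsilon_k$ are i.i.d., independent of the $x_k$, with a bounded continuous density $f$.
\item The right derivative $\psi$ of $\rho$ is bounded, $\E\psi(\varepsilon_1)=0$ and $\gamma=\int f\,\rd\psi>0$.
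\item\label{it:flat} $\psi$ equals a constant $\psi_0\neq0$ on some open interval $O$ on which $f>0$.
\end{enumerate}
\end{assumption}

The limit path $\hu(t)$ of \cite{GR} is the minimizer of $Q+tJ$, where
\begin{equation}\label{eq:limit}
Q(u)=\frac\gamma2u^TCu-W^Tu\;,\qquad J(u)=\sum_{\beta_j\neq0}\sgn(\beta_j)u_j+\sum_{\beta_j=0}|u_j|\;,
\end{equation}
and $W\sim\mathcal N(0,\E[\psi(\varepsilon_1)^2]\,C)$. In this limit problem, the model of $u$ has coordinates $\sgn\beta_j$ where $\beta_j\ne0$, and $\sgn u_j$ elsewhere. Almost surely, $\hu$ has finitely many knots $t_1<\dots<t_K$ in $(0,L)$. Its list of models is denoted by $\cS$.

At each of these knots the path passes, in one direction or the other, between a model $s$ with $s_j=0$ and the model $s^+$ obtained by replacing $s_j$ with $\sigma=\pm1$. We call $\tau=(s,j,\sigma)$ the \emph{type} of the knot, and write $\tau_l$ for the type of $t_l$. Given a type, let $A$ be the support of $s$, $d=|A|$, $A^+=A\cup\{j\}$, and
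\begin{equation}\label{eq:Delta}
\Delta_\tau(x_1,\dots,x_d)=\det X\;\det\begin{pmatrix}X&X_j\\ s_A^T&\sigma\end{pmatrix}=(\det X)^2\,(\sigma-s_A^TX^{-1}X_j)\;.
\end{equation}
Here $X$ is the $d\times d$ matrix with rows $x_{k,A}^T$, and $X_j=(x_{k,j})_{k\leq d}$. If $d=0$, then $\Delta_\tau=\sigma$. Expanding $\det X$ and using the independence of the rows gives
\begin{equation}\label{eq:EDelta}
\E\Delta_\tau=d!\,\det\begin{pmatrix}C_{AA}&C_{Aj}\\ s_A^T&\sigma\end{pmatrix}=d!\,\det C_{AA}\,(\sigma-a_\tau)\;,\qquad a_\tau=C_{jA}C_{AA}^{-1}s_A\;.
\end{equation}
Finally, for odd integers $r_1,\dots,r_K$, let $\cS[r_1,\dots,r_K]$ be the list obtained from $\cS$ by replacing its $l$-th change with $r_l$ alternating changes between the same two models.

We first state our results in two simple cases. Below, $\wc$ is weak convergence in the product of $\ell^\infty([0,L],\R^p)$ and the discrete space of finite lists.

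\begin{theo}\label{theo:ac}
If Assumption~\ref{ass:main} holds and $\psi$ is absolutely continuous, as for Huber's loss, then
$$\big(\sqrt n(\hb_n-\beta),\,\cS_n\big)\wc(\hu,\cS)\;.$$
\end{theo}

\begin{theo}\label{theo:lad}
If Assumption~\ref{ass:main} holds with $\rho(y)=|y|$, and $f$ is Lipschitz near $0$, then
\begin{equation}\label{eq:main}
\big(\sqrt n(\hb_n-\beta),\,\cS_n\big)\wc\big(\hu,\,\cS[N_1,\dots,N_K]\big)\;.
\end{equation}
Given $W$, the odd integers $N_l$ are independent. The conditional law of $N_l$ depends only on $\tau_l$ and on the law of $x_1$, and its mean is $\E|\Delta_\tau|/|\E\Delta_\tau|$ at $\tau=\tau_l$. If the density of $x_1$ is everywhere positive, this law has unbounded support whenever $d\geq1$.
\end{theo}

\begin{remark}
The number $a_\tau$ is the coefficient in the irrepresentable condition of \cite{ZY}, and $s_A^TX^{-1}X_j$ is the same coefficient computed from only $d$ observations. The LAD fit interpolates $d$ observations, and these alone determine whether variable $j$ is moving towards the model or away from it. They need not agree with the population.
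\end{remark}

Section~\ref{sec:poisson} constructs the law of the $N_l$. Section~\ref{sec:M} extends Theorem~\ref{theo:lad} to piecewise linear losses and gives the mean number of knots for a general loss. Examples are treated in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. The longer proofs are collected in the appendix.

\section{Intersections of a line with a Poisson surface}\label{sec:poisson}

Let $\mu$ be a non-zero finite measure on $\R^p$ with a density and a finite third moment, and set $\Sigma=\int xx^T\rd\mu$. Let $\Pi$ be a Poisson process on $\R\times\R^p$ with intensity $\rd e\,\mu(\rd x)$. Define the convex function
\begin{equation}\label{eq:F}
F(w)=\sum_{(e,x)\in\Pi}\big\{(e-x^Tw)_+-e_++x^Tw\,\1_{\{e>0\}}\big\}\;.
\end{equation}
A term vanishes unless $|e|\leq|x||w|$, so the sum is locally finite. For fixed $w$, the derivative of $\lambda\mapsto F(\lambda w)$, $\lambda\ge0$, is a compound Poisson process with mean $\lambda w^T\Sigma w$. Hence $\lambda^{-2}F(\lambda w)\to w^T\Sigma w/2$ almost surely. When convex functions converge on a dense set to a differentiable convex function, both they and their subgradients converge locally uniformly \cite[Theorems 10.8 and 24.5]{Roc}. Thus, almost surely,
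\begin{equation}\label{eq:lln}
\sup_{g\in\partial F(w)}|g-\Sigma w|=o(|w|)\quad\text{as }|w|\to\infty\;.
\end{equation}

Fix a type $\tau$ with $d\geq1$, and put $v=(s_A,\sigma)\in\R^{A^+}$. We assume that
$$D=\int\Delta_\tau\,\rd\mu^{\otimes d}=d!\,\det\big[\,\Sigma_{A^+A}\;\;v\,\big]\neq0\;.$$
Viewing $\R^A$ as a subspace of $\R^p$, define
$$\cH=\{g_{A^+}:\ g\in\partial F(w),\ w\in\R^A\}\;,\qquad N(\xi)=\#\{\ell\in\R:\ \xi-\ell v\in\cH\}\;,\quad\xi\in\R^{A^+}.$$

The set $\cH$ is the graph of a function $H:\R^A\to\R$. Indeed, a subgradient at $w$ has the form $\sum(\1_{\{e>0\}}-\alpha)x$, where each $\alpha$ is a subgradient of the positive part at $e-x^Tw$. Suppose that subgradients $g,g'$ at $w,w'\in\R^A$ agree on $A$. Then $0=(g-g')^T(w-w')$ is a sum of non-negative terms. So the multipliers $\alpha$ can differ only for hyperplanes $\{e=x^Tw\}$ passing through both points. These hyperplanes are almost surely in general position in $\R^A$, and therefore $g=g'$.

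By \eqref{eq:lln}, for every $g\in\R^A$ the function $F(w)-g^Tw$ attains its minimum over $\R^A$ at a vertex of the arrangement of hyperplanes. The vertex defined by $x_1,\dots,x_d$ contributes to $\cH$ a parallelepiped with edges $x_{k,A^+}$, which we call its \emph{facet}. The projections of the facets form a locally finite tiling of $\R^A$, so $H$ is continuous and piecewise affine. The tile of this vertex has volume $|\det X|$, and on it
\begin{equation}\label{eq:slope}
\sigma-s_A^T\nabla H=\Delta_\tau(x_1,\dots,x_d)/(\det X)^2\neq0\;.
\end{equation}
By \eqref{eq:lln} and $D\neq0$, the function $\ell\mapsto\xi_j-\ell\sigma-H(\xi_A-\ell s_A)$ tends to opposite infinities as $\ell\to\pm\infty$. It follows that $N(\xi)$ is always finite, and is odd for almost every $\xi$.

Now add the points $(0,x_1),\dots,(0,x_d)$ to $\Pi$, which creates a vertex at $0$. Let $N^\circ(x_1,\dots,x_d)$ be the value of $N$, for the enlarged process, at a uniform point of the facet of this vertex. Set
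\begin{equation}\label{eq:pi}
\pi^\mu_\tau(r)=\frac1{r\,|D|}\int|\Delta_\tau|\;P(N^\circ=r)\,\rd\mu^{\otimes d}\;,\qquad r\geq1\;.
\end{equation}
For $d=0$, let $\pi_\tau^\mu$ be the point mass at $1$.

\begin{theo}\label{theo:poisson}
Formula \eqref{eq:pi} defines a probability on the odd integers, with mean $|D|^{-1}\int|\Delta_\tau|\,\rd\mu^{\otimes d}$. For every $r$ and every integrable $q$ on $\R^{A^+}$,
\begin{equation}\label{eq:quenched}
\int q(\xi)\,\1_{\{N(\lambda\xi)=r\}}\,\rd\xi\;\longrightarrow\;\pi_\tau^\mu(r)\int q\quad\text{in probability as }\lambda\to\infty\;.
\end{equation}
If the density of $\mu$ is everywhere positive, $\pi^\mu_\tau$ has unbounded support.
\end{theo}

\begin{proof}
Let $\mathcal R$ be a set of positive integers. Give each vertex the weight
$$\int_{\text{tile}}|\sigma-s_A^T\nabla H|\;\frac{\1_{\{N(g,H(g))\in\mathcal R\}}}{N(g,H(g))}\,\rd g\;,$$
and let $\mathfrak m$ be the resulting atomic measure on $\R^A$. For $w\in\R^A$, the shift $(e,x)\mapsto(e-x^Tw,x)$ preserves the law of $\Pi$, moves the vertices by $-w$, and translates $\cH$. Hence $\mathfrak m$ is stationary. It is also ergodic: for $w\neq0$ we have $x^Tw\neq0$ for $\mu$-almost all $x$, so $\Pi$ is mixing under the shifts by multiples of $w$.

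The Mecke formula \cite[Theorem 4.4]{LP} expresses the mean of a sum over $d$-tuples of $\Pi$ as an integral over $d$ added points. Changing variables from $(e_1,\dots,e_d)$ to the vertex brings a factor $|\det X|$. Using \eqref{eq:slope}, we find that $\mathfrak m$ has the finite intensity $|D|\,\pi_\tau^\mu(\mathcal R)/d!$.

Let $q$ be continuous with compact support, and put $\bar q(\xi)=\int q(\xi+\ell v)\,\rd\ell$. The map $(g,\ell)\mapsto(g,H(g))+\ell v$ covers $\xi$ exactly $N(\xi)$ times, and $N$ is constant in the direction $v$. Therefore
\begin{equation}\label{eq:campbell}
\int q(\xi)\1_{\{N(\lambda\xi)\in\mathcal R\}}\,\rd\xi=\lambda^{-d}\int\bar q\Big(\frac{(g,H(g))}\lambda\Big)\,|\sigma-s_A^T\nabla H|\,\frac{\1_{\{N(g,H(g))\in\mathcal R\}}}{N(g,H(g))}\,\rd g\;.
\end{equation}
The facet of a vertex $w$ lies within $o(|w|)$ of $\Sigma_{A^+A}w$. Since $D\neq0$, only vertices with $|w|=O(\lambda)$ contribute. As $\bar q$ is uniformly continuous, \eqref{eq:campbell} equals
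$$\lambda^{-d}\int\bar q(\Sigma_{A^+A}w/\lambda)\,\mathfrak m(\rd w)+o_P(1)\;.$$
By the mean ergodic theorem \cite[Section 12.2]{DV}, this converges to the intensity of $\mathfrak m$ times $\int\bar q(\Sigma_{A^+A}w)\,\rd w=d!\,|D|^{-1}\int q$. The limit is thus $\pi^\mu_\tau(\mathcal R)\int q$, and \eqref{eq:quenched} follows by density in $L^1$. Taking for $\mathcal R$ all positive integers, and then the even ones, shows that $\pi_\tau^\mu$ is a probability on the odd integers. Its mean is read from \eqref{eq:pi}, since $N^\circ$ is finite.

For the last assertion, fix $\xi$ and condition on the coordinates $(e,x_A)$ of all points. The coordinates $x_j$ are then independent, with positive densities. Each $H(\xi_A-\ell s_A)$ is a finite linear form in them, with coefficients $\1_{\{e>0\}}-\alpha\in[-1,1]$ fixed by the conditioning. The same coefficients applied to the $x_A$ give $\xi_A-\ell s_A$, which is unbounded. We may therefore choose $\ell_0<\dots<\ell_r$ so that each form involves a variable absent from the preceding ones. With positive probability, the numbers $\xi_j-\ell_i\sigma-H(\xi_A-\ell_is_A)$ then alternate in sign. So $P(N(\xi)\geq r)>0$ for every $\xi$. By \eqref{eq:campbell}, the measure $\mathfrak m$ for $\mathcal R=[r,\infty)$ has positive intensity.
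\end{proof}

\begin{remark}
Sums over interpolated subsamples go back to Koenker and Bassett \cite{KB}. The limit law of the subsample interpolated by a single fit was studied by Knight \cite{Kn08}, and Poisson limits of linear programming estimators appear in \cite{Kn01}. Identity \eqref{eq:campbell} is of Kac--Rice type, see \cite{AW}.
\end{remark}

\section{Penalized M-estimation}\label{sec:M}

\subsection{Knots}\label{sec:knots}
In the variable $u=\sqrt n(\phi-\beta)$, minimizing \eqref{eq:contrast} amounts to minimizing $Q_n+tJ_n$, where
$$Q_n(u)=\sum_{k=1}^n\{\rho(\varepsilon_k-n^{-1/2}x_k^Tu)-\rho(\varepsilon_k)\}\;,\qquad J_n(u)=\|\sqrt n\beta+u\|_1-\|\sqrt n\beta\|_1\;.$$
We call $(u,z)$ an \emph{optimal pair} at $t$ if $-z\in\partial Q_n(u)$ and $z\in t\,\partial J_n(u)$. We call $t$ a \emph{knot of type} $(s,j,\sigma)$, where $s_j=0$, if some optimal pair at $t$ has model $s$ and $z_j=\sigma t$. The same terms are used for $Q+tJ$.

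The optimal pairs at $t$ form a compact product set, which is upper semicontinuous in $t$. If $t>0$ is not a knot, each of them has model $(\sgn(z_j)\1_{\{|z_j|=t\}})_j$. Hence all minimizers share one model on any interval without knots, and $\cS_n$ is well defined.

Let $M_n$ be the supremum of $|u|$ over all minimizers and all $t\in[0,L]$, and let $M=\sup_{t\leq L}|\hu(t)|$. On a fixed ball, $J_n=J$ for large $n$. By convexity we may thus replace $J_n$ with $J$ on any event $\{M_n\leq R\}$, and we do so from now on. Put $W_n=n^{-1/2}\sum_k\psi(\varepsilon_k)x_k$. A superscript on $\hu$, $\cS$, $K$ or $M$ indicates the value substituted for $W$.

\begin{prop}\label{prop:coarse}
Under Assumption~\ref{ass:main}, all minimizers of $Q_n+tJ_n$ are within $o_P(1)$ of $\hu^{W_n}(t)$, uniformly in $t\in[0,L]$. With probability tending to one, $\cS_n=\cS^{W_n}[r_1,r_2,\dots]$, where $r_l$ is the number of knots of $\hb_n$ that have the type of the $l$-th knot of $\hu^{W_n}$.
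\end{prop}

So the set of models visited, and the order of the first visits, are always those of the limit path. It remains to determine the multiplicities $r_l$.

\subsection{Piecewise linear losses}
Suppose that $\psi$ is a step function, with jumps $c_1,\dots,c_m>0$ at $b_1,\dots,b_m$. Define
\begin{equation}\label{eq:mu}
\mu=\sum_{i=1}^m\frac{f(b_i)}{c_i}\,\mathrm{Law}(c_ix_1)\;,\qquad\text{so that }\Sigma=\gamma C\;.
\end{equation}

\begin{theo}\label{theo:pl}
Suppose that Assumption~\ref{ass:main} holds for such a loss, and that $f$ is positive and Lipschitz near each $b_i$. Then \eqref{eq:main} holds, where, given $W$, the $N_l$ are independent with laws $\pi^\mu_{\tau_l}$.
\end{theo}

\begin{remark}
The polynomial $\Delta_\tau$ is homogeneous of degree two in each argument. Hence the mean of $\pi^\mu_\tau$ is $\E|\Delta_\tau|/|\E\Delta_\tau|$ for every piecewise linear loss.
\end{remark}

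\subsection{Mean number of knots for a general loss}
Write $\rd\psi=\psi'(y)\,\rd y+\rd\psi_{\rm s}$, where $\rd\psi_{\rm s}$ is singular, and set
$$\kappa=\frac1\gamma\int f\,\rd\psi_{\rm s}\in[0,1]\;.$$
For a type with $a_\tau\neq\sigma$, define
\begin{equation}\label{eq:m}
m_\tau(\kappa)=\sum_{i=0}^d\binom di\kappa^i(1-\kappa)^{d-i}\;\frac{\E\big|\E[\Delta_\tau\mid x_1,\dots,x_i]\big|}{|\E\Delta_\tau|}\;.
\end{equation}

\begin{theo}\label{theo:mean}
Suppose that Assumption~\ref{ass:main} holds, and that either $\kappa=0$ or $a_\tau\neq\sigma$ for every type. There are events $\Omega_n$, with $1-P(\Omega_n)$ exponentially small, such that for every continuous $\chi\geq0$ with compact support,
$$\E\big[K_n\,\chi(M_n)\,\1_{\Omega_n}\big]\;\longrightarrow\;\E\Big[\chi(M)\sum_{l=1}^Km_{\tau_l}(\kappa)\Big]\;.$$
\end{theo}

\begin{remark}
By Jensen's inequality, the ratios in \eqref{eq:m} increase with $i$, from $1$ to $\E|\Delta_\tau|/|\E\Delta_\tau|$. Thus $m_\tau$ is non-decreasing and $m_\tau(0)=1$. Suppose in addition that $p\geq2$, that some $\beta_j$ vanishes, and that the density of $x_1$ is everywhere positive. Then knots with $d\geq1$ occur with positive probability, and for them $\Delta_\tau$ takes both signs. The limit in Theorem~\ref{theo:mean} is then $\E[\chi(M)K]$ for all $\chi$ \emph{if and only if} $\kappa=0$.
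\end{remark}

\section{Examples}\label{sec:ex}

\subsection{One active variable}
For LAD with $d=1$, the set $\cH$ is a polygonal line with i.i.d.\ edges. Theorem~\ref{theo:poisson} then counts the crossings of a widely spread random level by a random walk. Its steps are $\sigma|x_A|-s_A\sgn(x_A)x_j$, where $x$ follows the law of $x_1$ biased by $|x_A|$. The knot is simple almost surely if and only if these steps have constant sign.

\subsection{Gaussian regressors}
Put $\nu^2=C_{jj}-C_{jA}C_{AA}^{-1}C_{Aj}$ and
$$\vartheta=\nu\,(s_A^TC_{AA}^{-1}s_A)^{1/2}/|\sigma-a_\tau|\;.$$
The two determinants in \eqref{eq:Delta} have second moments $d!\det C_{AA}$ and $d!\det C_{AA}\,(\sigma-a_\tau)^2(1+\vartheta^2)$. By the Cauchy--Schwarz inequality, $m_\tau(\kappa)\leq(1+\vartheta^2)^{1/2}$ for every loss and every law of the regressors.

This order is attained for $x_1\sim\mathcal N(0,C)$. Given $X$, the variable $s_A^TX^{-1}X_j$ is normal with mean $a_\tau$ and variance $\nu^2s_A^T(X^TX)^{-1}s_A$. Under the weight $(\det X)^2$, the matrix $X^TX$ is Wishart with $d+2$ degrees of freedom, so this variance has the law of $\nu^2s_A^TC_{AA}^{-1}s_A/\chi^2_3$. Consequently,
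$$m_\tau(1)=\int|1+\vartheta y|\,\frac{2\,\rd y}{\pi(1+y^2)^2}=1+\frac2\pi(\vartheta-\arctan\vartheta)\;.$$
This diverges at the boundary of the irrepresentable condition. With two standardized regressors of correlation $0.9$ and $\sigma=s_A$, one change of the limit path stands for about $2.9$ changes of the LAD path on average.

\subsection{A differentiable loss}
Let the errors be centered Gaussian. Let $\psi$ be the Cantor function, rescaled to be odd and to increase from $-1$ to $1$ on $[-1,1]$. The loss is continuously differentiable and satisfies Assumption~\ref{ass:main}, but $\kappa=1$. Each knot of the limit path therefore has the same mean multiplicity as for LAD.

\section{Conclusion}\label{sec:concl}
The form of the limit path found in \cite{GR} does not depend on the loss, but the limit of the list of selected models does. We have identified the latter when $\psi$ is absolutely continuous and when it is a step function. For the other losses we have obtained only the mean multiplicities, and we do not know whether the list converges in law. Our assumptions exclude an intercept and discrete regressors, since the proofs use a density for the score.

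\section*{Appendix: detailed proofs}

\begin{lem}\label{lem:regular}
Outside a finite union of affine hyperplanes, $W$ is \emph{regular} in the following sense.
\begin{enumerate}[(a)]
\item Each knot $t_l$ of $\hu$ has a single type $\tau_l=(s,j,\sigma)$. These types are distinct, they satisfy $a_{\tau_l}\neq\sigma$, and the model passes between $s$ and $s^+$ at $t_l$.
\item The points $\hu(t_l)$ for which $d\geq1$ are distinct and non-zero.
\item Let convex functions $G_n$ converge to $Q$ locally uniformly, and let $\delta>0$ be small. For large $n$, the minimizers of $G_n+tJ$, $t\leq L$, have the model of $\hu(t)$ when $t$ is farther than $\delta$ from all $t_l$, and no such $t$ is a knot. When $|t-t_l|\leq\delta$, their model is $s$ or $s^+$, and the only possible type is $\tau_l$.
\end{enumerate}
Moreover, for every $W$, the optimal pairs of $G_n+tJ$ converge to that of $Q+tJ$, uniformly in $t\in[0,L]$.
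\end{lem}

\begin{proof}
An optimal pair of $Q+tJ$ with model $s$ satisfies $\gamma C_{AA}u_A=W_A-ts_A$ and
$$z_i=\widetilde W_i+t\,C_{iA}C_{AA}^{-1}s_A\;,\qquad\widetilde W_i=W_i-C_{iA}C_{AA}^{-1}W_A\;,\quad i\notin A\;.$$
A knot of type $\tau$ thus requires $\widetilde W_j=t(\sigma-a_\tau)$. Outside finitely many hyperplanes, this forces $a_\tau\neq\sigma$ and determines $t\notin\{0,L\}$. It also excludes a second saturated coordinate outside $A$ and, if $d\geq1$, the equality $u_A=0$. The affine function $\sigma z_j-t$ changes sign at the knot, so $s$ is the model on exactly one side. By continuity the model on the other side is $s^+$. If $d\geq1$, the equation for $u_A$ shows that $\hu(t_l)$ determines $t_l$. This proves (a) and (b).

Since $Q+tJ$ is strongly convex, uniformly in $t$, the minimizers of $G_n+tJ$ converge uniformly. So do the subgradients $z$, by the result quoted before \eqref{eq:lln}. Assertion (c) follows, because the strict inequalities $u_i\neq0$ and $|z_i|<t$ persist on compact sets of weights.
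\end{proof}

\begin{lem}\label{lem:quad}
We have $Q_n(u)=\frac\gamma2u^TCu-W_n^Tu+o_P(1)$, locally uniformly in $u$.
\end{lem}

\begin{proof}
The remainder $\rho(\varepsilon_1-\delta)-\rho(\varepsilon_1)+\delta\psi(\varepsilon_1)=\int_0^\delta\{\psi(\varepsilon_1)-\psi(\varepsilon_1-y)\}\,\rd y$ is non-negative and $O(|\delta|)$. Its mean is $O(\delta^2)$, and is equivalent to $\gamma\delta^2/2$ as $\delta\to0$. Its second moment is therefore $O(|\delta|^3)$. Summing with $\delta=n^{-1/2}x_k^Tu$ gives the claim for fixed $u$. For convex random functions, pointwise convergence in probability is locally uniform \cite{Pol}.
\end{proof}

\noindent\textbf{Linear observations.} Choose a compact interval $O'\subset O$ of positive length. Choose a bounded set $B$ of positive probability on which the density of $x_1$ is bounded, and put $x_B=\E[x_1\mid x_1\in B]$. Call observation $k$ \emph{linear} if $\varepsilon_k\in O'$ and $x_k\in B$. This has probability $p_0\in(0,1)$. Let $\cK$ be the set of the other indices, and let $\cG$ be generated by $\cK$ and the observations in $\cK$. Let $\Omega_n$ be the event that the fraction of linear observations lies in $[p_0/2,(1+p_0)/2]$. Define
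$$\Xi=n^{-1/2}\psi_0\sum_{k\notin\cK}(x_k-x_B)\;,\qquad W_n'=W_n-\Xi\;,\qquad Q_n^\xi(u)=Q_n(u)+(\Xi-\xi)^Tu\;.$$
Fix $R>0$. For large $n$ and $|u|\leq R+1$, the residuals of the linear observations stay in $O$. Hence $W_n'$ and the restriction of $Q_n^\xi$ to this ball are $\cG$-measurable, and $Q_n=Q_n^\Xi$.

We use the local limit theorem \cite[Theorem 19.1]{BR}: normalized sums of i.i.d.\ square integrable vectors with a bounded density have uniformly convergent densities. Thus the conditional density $q_n$ of $\Xi$ given $\cG$ is bounded on $\Omega_n$, uniformly in $n$. It converges in probability, uniformly and in $L^1$, to a Gaussian density $q$. The summands of $W_n'$ and of $\Xi$ are centered and uncorrelated. So $W_n'$ converges in law to a Gaussian vector $W'$, and
\begin{equation}\label{eq:conv}
\E\,q(y-W')=\varphi(y)\;,\quad\text{the density of }W\;.
\end{equation}

\medskip
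\noindent\textbf{Multipliers.} Fix a type $\tau$ and work on $\Omega_n$, with $n$ large. If $d=0$, an integral over $\R^A$ means evaluation at $0$, $V=0$ below, and Lemma~\ref{lem:jac} is trivial. Write $\bar x_k=x_{k,A}$ and $e_k(\theta)=\varepsilon_k-\bar x_k^T\theta$ for $\theta\in\R^A$. Let $\cD$ be the set of vectors
\begin{equation}\label{eq:g}
g=\sum_{k\in\cK}\alpha_k\bar x_k\;,\qquad\text{with }\alpha_k\in\partial\rho(e_k(\theta))\text{ for all }k\in\cK\text{ and some }\theta\;.
\end{equation}
Let $\psi^{-1}$ be the generalized inverse of $\psi$ on $\Psi=(\inf\psi,\sup\psi)$. It maps Lebesgue measure to $\rd\psi$. Let $\cZ$ be a Lebesgue-null Borel set that carries $\rd\psi_{\rm s}$ and is disjoint from $O$. Put $\cB=\{b\in\Psi:\psi^{-1}(b)\in\cZ\}$, and take $\psi'=0$ on $O$.

The letter $h$ denotes a subset of $\cK$ of size $d$, and $X_h$, $\Delta_h$ are the corresponding values of $X$, $\Delta_\tau$. For $I\subset\cK$ with $|I|\leq d$, let $\vol_I$ be the $|I|$-dimensional volume spanned by $(\bar x_k)_{k\in I}$. For $b\in\cB^I$, set
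$$E_I(b)=\{\theta:\ e_k(\theta)=\psi^{-1}(b_k),\ k\in I\}\;,\qquad g_I(b,\theta)=\sum_{k\in I}b_k\bar x_k+\sum_{k\in\cK\setminus I}\psi(e_k(\theta))\bar x_k\;.$$
The next lemma adapts two facts on weighted least squares: Stewart's bound \cite{Ste}, and the expansion over subsamples of size $d$, see \cite{BT}.

\begin{lem}\label{lem:jac}
Almost surely, $\alpha$ in \eqref{eq:g} is a Lipschitz function of $g\in\cD$, and $\theta=\theta(g)$ is unique for almost every $g$. Let $V(g)$ be the derivative of $\sum_k\alpha_k(g)x_{k,j}$ in the direction $s_A$. For every measurable $\Theta\geq0$,
\begin{multline}\label{eq:jac}
\int_{\cD}\Theta(g)\,|\sigma-V(g)|\,\rd g\\
=\sum_{|I|\leq d}\int_{\cB^I}\rd b\int_{E_I(b)}\frac{\rd\theta}{\vol_I}\;\Theta(g_I(b,\theta))\,\Big|\sum_{h\supseteq I}\Delta_h\prod_{k\in h\setminus I}\psi'(e_k(\theta))\Big|\;.
\end{multline}
\end{lem}

\begin{proof}
Three properties hold almost surely. Any $d$ of the $\bar x_k$ are linearly independent. No $\theta$ puts $d+1$ residuals at discontinuities of $\psi$. Finally, by Fubini's theorem, for each $h$ and almost every $b\in\Psi^h$,
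\begin{equation}\label{eq:fubini}
e_k(\theta)=\psi^{-1}(b_k)\text{ for all }k\in h\quad\Longrightarrow\quad e_k(\theta)\notin\cZ\text{ for all }k\notin h\;.
\end{equation}

\noindent\textbf{Step 1.} Take two solutions $(\theta,\alpha)$, $(\theta',\alpha')$ of the constraints in \eqref{eq:g}. Consider the cone of vectors $y$ with $y_k\in\R_+(\alpha_k-\alpha_k')$ for all $k$. By monotonicity, $y_k\bar x_k^T(\theta'-\theta)\geq0$ on this cone. If $\sum y_k\bar x_k=0$, all these terms vanish. Then $y_k\neq0$ only when $e_k(\theta)=e_k(\theta')$ is a discontinuity of $\psi$. There are at most $d$ such $k$, so $y=0$. Only finitely many cones arise, and compactness gives $|\alpha-\alpha'|\leq c\,|g-g'|$.

The set $\cD$ is contained in the zonotope $\sum_k\overline\Psi\,\bar x_k$. It contains its interior, because $\theta\mapsto\sum_k\rho(e_k(\theta))+g^T\theta$ is coercive for interior $g$. The minimizer $\theta(g)$ is unique, and is the limit of the minimizers at nearby points, wherever the concave value function is differentiable. This is the case almost everywhere.

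\noindent\textbf{Step 2.} Let $\omega_h(g)=\det X_h\,\det(\partial\alpha_h/\partial g)$. Differentiating \eqref{eq:g} gives $\sum_k\bar x_k\nabla\alpha_k^T=\mathrm{Id}$. Replacing $\bar x_k$ by $\bar x_k+x_{k,j}s_A$ in this sum gives a matrix with determinant $1+V$. The Cauchy--Binet formula, applied to both matrices, yields
\begin{equation}\label{eq:CB}
\sum_h\omega_h=1\;,\qquad\sigma-V=\sum_h\omega_h\,\Delta_h/(\det X_h)^2\;.
\end{equation}
The area formula \cite[3.2.5]{Fed} states that, for a Lipschitz map, the integral of a function against the Jacobian equals the integral of its sum over preimages. By \eqref{eq:fubini}, almost every $b\in\Psi^h$ has exactly one preimage under $g\mapsto\alpha_h(g)$. Hence $|\omega_h|\,\rd g$ is the image of $|\det X_h|\,\rd b$ under the inverse map. In particular,
$$\sum_h\int|\omega_h|=|\Psi|^d\sum_h|\det X_h|\;.$$
The right-hand side is the volume of the zonotope \cite{She}, which equals $\sum_h\int\omega_h$ by \eqref{eq:CB}. Thus $\omega_h\geq0$ almost everywhere.

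\noindent\textbf{Step 3.} Let $\cD_I$ be the set of $g$ for which $\{k:e_k(\theta(g))\in\cZ\}=I$. By \eqref{eq:fubini}, $\omega_h$ vanishes almost everywhere on $\cD_I$ unless $h\supseteq I$. In that case $\cD_I$ corresponds to $b\in\cB^I\times(\Psi\setminus\cB)^{h\setminus I}$. On $\Psi\setminus\cB$, the map $\psi^{-1}$ has inverse $\psi$ and sends Lebesgue measure to $\psi'(y)\,\rd y$. The map $\theta\mapsto(e_k(\theta))_{k\in h\setminus I}$ on $E_I(b)$ has Jacobian $|\det X_h|/\vol_I$. So on $\cD_I$, the measure $\omega_h\,\rd g$ is the image under $g_I$ of
$$(\det X_h)^2\prod_{k\in h\setminus I}\psi'(e_k(\theta))\;\frac{\rd b\,\rd\theta}{\vol_I}\;.$$
The map $g_I$ does not depend on $h$, and $g\mapsto(\alpha_I(g),\theta(g))$ inverts it almost everywhere. It therefore preserves total variation measures. Multiply by $\Delta_h/(\det X_h)^2$, sum over $h$, use \eqref{eq:CB} and take total variations. Summing over $I$ gives \eqref{eq:jac}.
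\end{proof}

\noindent\textbf{Counting the knots.} For $g\in\cD$, $0<t<L$ and $\eta\in[-t,t]^{p-d-1}$, let $z(t,\eta)$ have coordinates $ts_A$ on $A$, $t\sigma$ at $j$, and $\eta$ elsewhere. Define the $\cG$-measurable Lipschitz map
$$T(g,t,\eta)=z(t,\eta)-\zeta(g)\;,\qquad\zeta(g)=n^{-1/2}\Big\{\sum_{k\in\cK}\alpha_k(g)x_k+(n-|\cK|)\psi_0x_B\Big\}\;.$$
Its Jacobian is $n^{-d/2}|\sigma-V(g)|$. For $u=\sqrt n\theta\in\R^A$ with $|u|\leq R+1$, the elements of $-\partial Q_n(u)$ are the vectors $\Xi+\zeta(g)$, with $g$ associated with $\theta$ by \eqref{eq:g}. So on $\{M_n\leq R\}$, the knots of type $\tau$ correspond to the solutions of $T(g,t,\eta)=\Xi$ for which some associated $u$ has model $s$ and $|u|\leq R$. The correspondence is one-to-one, since $t$ and $\Xi$ determine $g$ and $\eta$.

\begin{lem}\label{lem:change}
For large $n$, almost surely on $\Omega_n\cap\{M_n\leq R\}$, the number $K_n$ is finite and the model changes at every knot.
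\end{lem}

\begin{proof}
The vector $\Xi$ has a conditional density, and $T$ is Lipschitz on a bounded set. By the area formula, $\Xi$ almost surely has finitely many preimages. Moreover, at each preimage, $g$ is interior to $\cD$, $\theta(g)$ is unique, $\alpha$ is differentiable, $V(g)\neq\sigma$, and $|\eta_i|<t$ for all $i$.

Consider such a knot $t$, and $t'$ close to $t$. An optimal pair at $t'$ with model $s$ must come from $g'=g+\sqrt n(t'-t)s_A$. The pair built from $g'$ has model $s$ and meets all optimality conditions, except possibly $\sigma z_j\leq t'$. The function $\sigma z_j-t'$ vanishes at $t$, with derivative $\sigma V(g)-1\neq0$. Hence $s$ is the model on exactly one side of $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
By Lemma~\ref{lem:quad} and Skorokhod's representation, we may assume that $W_n\to W$ and $Q_n\to Q$ locally uniformly, almost surely. The first assertion then follows from Lemma~\ref{lem:regular}. Applying parts (a) and (c) to the quadratic function with $W_n$ in place of $W$ shows that $\cS^{W_n}=\cS$ eventually. Part (c) applied to $Q_n$, together with Lemma~\ref{lem:change} for large $R$, gives the second assertion.
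\end{proof}

\begin{lem}\label{lem:coupling}
Under the assumptions of Theorem~\ref{theo:pl}, let $R>0$. The sample can be coupled with an independent pair $(W,\Pi)$, where $\mu$ is given by \eqref{eq:mu}, so that with probability tending to one $W_n=W$ and
\begin{equation}\label{eq:model}
Q_n(u)=-W^Tu+n^{-1}F(\sqrt nu)\quad\text{for }|u|\leq R\;.
\end{equation}
\end{lem}

\begin{proof}
Identity \eqref{eq:model} is exact if $W$ is replaced by $W_n$, and $\Pi$ by the points $(c_in(\varepsilon_k-b_i),\,c_ix_k)$. Only points with $|e|\leq R\sqrt n|x|$ matter. Let
$$U_n=\big\{(\varepsilon,x):\ |x|\leq c_0\sqrt n,\ \min_i|\varepsilon-b_i|\leq R|x|/\sqrt n\big\}\;,$$
where $c_0$ is so small that the windows around the $b_i$ are disjoint and $f$ is positive and Lipschitz on them. Relevant points coming from $|x|>c_0\sqrt n$ have expected number $o(1)$, in the sample and in $\Pi$.

Let $\mathcal P_n$ be the process of observations in $U_n$. We use two standard bounds, see \cite{Rei}. First, the total variation distance between $\mathcal P_n$ and the Poisson process with the same intensity is at most $P(U_n)=O(n^{-1/2})$. Second, two Poisson laws are close in total variation when their intensities are close in Hellinger distance. Replacing $f$ by $f(b_i)$ in the $i$-th window costs a squared Hellinger distance of at most
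$$c\,n\,\E\int_{|y|\leq R|x_1|/\sqrt n}y^2\,\rd y=O(n^{-1/2})\;.$$
After this replacement, the rescaled points have intensity $\rd e\,\mu(\rd x)$ on the relevant region.

It remains to show that $(\mathcal P_n,W_n)$ is close in total variation to $(\mathcal P_n,W)$, with $W$ independent. For large $n$, $\mathcal P_n$ is $\cG$-measurable. So we may replace $\Xi$ by an independent vector $\Xi_\infty$ with density $q$. In $W_n'$, replace each observation in $U_n$ by an independent draw conditioned to lie outside $U_n$, and center the sum. The result $W_n''$ is independent of $\mathcal P_n$, and $\E|W_n''-W_n'|^2\to0$. Since translation of $q$ is continuous in $L^1$, we may replace $W_n'+\Xi_\infty$ by $W_n''+\Xi_\infty$. The law of the latter tends to that of $W$ in total variation, by \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:pl}]
By Proposition~\ref{prop:coarse} and Lemma~\ref{lem:coupling} with large $R$, it suffices to treat the right-hand side of \eqref{eq:model} for a fixed regular $W$. We must show that its numbers $r_l$ of knots of type $\tau_l$ converge jointly to independent variables with laws $\pi^\mu_{\tau_l}$. A knot with $d=0$ has $u=0$ and $z=W$, so $r_l=1$. We discard it, and number the others $1,\dots,K'$. Put $u_l=\hu(t_l)$ and $w_l=\sqrt nu_l$.

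\noindent\textbf{Step 1.} The function $F_l(w)=F(w_l+w)-F(w_l)-\nabla F(w_l)^Tw$ has the same law as $F$. Let $N^{(l)}$ be the count of Section~\ref{sec:poisson} for $F_l$ and $\tau_l$. With $A$, $A^+$ and $v$ referring to $\tau_l$, set
$$\xi_l=(\Sigma w_l-\nabla F(w_l))_{A^+}\;.$$
This is a centered Poisson sum with variance $O(\sqrt n)$. We also have $(\sqrt nW-\Sigma w_l)_{A^+}=\sqrt nt_lv$. Hence, at $t=t_l+\ell/\sqrt n$ and $u=u_l+w/\sqrt n$ with $w\in\R^A$, the equation $z_{A^+}=tv$ reads
$$\xi_l-\ell v=g_{A^+}\;,\qquad g\in\partial F_l(w)\;.$$
By \eqref{eq:lln} and $D\neq0$, all its solutions satisfy $|\ell|+|w|=O_P(n^{1/4})$. The corresponding $(t,u,z)$ therefore converge to their values at the limit knot. There, the remaining conditions for a knot of type $\tau_l$ are strict inequalities. Thus $r_l=N^{(l)}(\xi_l)$ with probability tending to one, and this number depends only on $\xi_l$ and on $F_l$ in a ball of radius $o(\sqrt n)$.

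\noindent\textbf{Step 2.} We now randomize the $\xi_l$ with hyperplanes that separate the points $w_l$. Put $u_0=0$. By Lemma~\ref{lem:regular}(b), the numbers $x^Tu_l$, $0\leq l\leq K'$, are distinct for almost every $x$. Choose such an $x$ in the support of $\mu$, and a compact interval $E_i$ of positive length inside each of the $K'$ gaps between these numbers. Choose a small set $B'$ near $x$, with $\mu(B')>0$, on which the density of $\mu$ is bounded. For some $\delta>0$, no hyperplane from the regions $\sqrt nE_i\times B'$ comes within $\delta\sqrt n$ of any $w_l$.

Let $Y_i$ be the sum of the $x$-coordinates of the points of $\Pi$ in $\sqrt nE_i\times B'$. The contribution of these regions to $\nabla F(w_l)$ is, up to sign, the sum of the $Y_i$ over the gaps between $0$ and $x^Tu_l$. This defines an invertible linear map of $(Y_1,\dots,Y_{K'})$.

Let $\widetilde\Pi$ be $\Pi$ with these regions independently resampled, and define $\widetilde N^{(l)}$ accordingly. By Step~1, $r_l=\widetilde N^{(l)}(\xi_l)$ with probability tending to one. Condition on $\widetilde\Pi$ and on the numbers of points of $\Pi$ in the regions. By the local limit theorem, $n^{-1/4}(\xi_l)_l$ then has a density within $o_P(1)$ in $L^1$ of $q_*(\cdot-y_n)$. Here $q_*$ is a fixed Gaussian density and $y_n=O_P(1)$ is the conditional mean. So the conditional probability that $\widetilde N^{(l)}(\xi_l)=k_l$ for all $l$ is
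\begin{equation}\label{eq:product}
\int q_*(y-y_n)\prod_l\1_{\{\widetilde N^{(l)}(n^{1/4}y^{(l)})=k_l\}}\,\rd y+o_P(1)\;,\qquad y=(y^{(l)})_l\;.
\end{equation}
If $q_*(\cdot-y_n)$ is replaced by a fixed product of integrable functions, Theorem~\ref{theo:poisson} shows that the integral tends in probability to its total mass times $\prod_l\pi^\mu_{\tau_l}(k_l)$. The integral is a linear functional of norm at most one on $L^1$. The convergence therefore extends to all of $L^1$, uniformly on compact subsets. Bounded families of translates of $q_*$ are relatively compact, so \eqref{eq:product} tends to $\prod_l\pi^\mu_{\tau_l}(k_l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:mean}]
Choose $R$ so that $\chi$ vanishes on $[R,\infty)$. Let $k_n(t)$ be the number of types of a knot $t$. Then $K_n=\sum_\tau K_{n,\tau}$, where $K_{n,\tau}$ is the sum of $1/k_n(t)$ over the knots of type $\tau$. Fix $\tau$.

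\noindent\textbf{Step 1.} The area formula for $T$ gives
$$\E[K_{n,\tau}\,\chi(M_n)\1_{\Omega_n}\mid\cG]=n^{-d/2}\int_{\cD}\Theta_n(g)\,|\sigma-V(g)|\,\rd g\;,$$
where, with $u=\sqrt n\theta(g)$,
$$\Theta_n(g)=\1_{\Omega_n}\1_{\{u\text{ has model }s,\ |u|\leq R\}}\int_0^L\!\int_{[-t,t]^{p-d-1}}q_n(T)\,\frac{\chi(M_n)}{k_n(t)}\,\rd\eta\,\rd t\;.$$
In this integral $T=T(g,t,\eta)$, and $M_n$ and $k_n(t)$ are computed for $Q_n^T$. The functions $\Theta_n$ are uniformly bounded.

We apply \eqref{eq:jac}. For $|u|\leq R$, linear observations have their residuals in $O$ and would contribute nothing. So $I$ and $h$ may range over subsets of $\{1,\dots,n\}$. Take expectations and use exchangeability to reduce to $I=\{1,\dots,i\}$. Integration in $\varepsilon_1,\dots,\varepsilon_i$ and over $E_I(b)$ combine into $\vol_I$ times Lebesgue measure in $\theta\in\R^A$. Substituting $\theta=u/\sqrt n$, we obtain
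\begin{equation}\label{eq:palm}
\E[K_{n,\tau}\,\chi(M_n)\1_{\Omega_n}]=\sum_{i=0}^d\frac{\binom ni\binom{n-i}{d-i}}{n^d}\int_{\cB^i}\rd b\int_{|u|\leq R}\rd u\;\E\Big[\Theta_n\,|Z_n|\prod_{k\leq i}f(\varepsilon_k)\Big]\;.
\end{equation}
Inside the expectation, $\varepsilon_k$ is set to $\psi^{-1}(b_k)+\bar x_k^T\theta$ for $k\leq i$, $\Theta_n$ is evaluated at $g_I(b,\theta)$, and
$$Z_n=\binom{n-i}{d-i}^{-1}\sum_{h\supseteq I}\Delta_h\prod_{k\in h\setminus I}\psi'(\varepsilon_k-\bar x_k^T\theta)\;.$$

\noindent\textbf{Step 2.} Fix $b$ and $u$. The polynomial $\Delta_\tau$ is integrable, $f$ is bounded and $\psi'\in L^1(\R)$. Hence $\E|Z_n|$ is bounded, uniformly in $n$ and $u$. By continuity of translation in $L^1$, replacing $\theta$ with $0$ changes $Z_n$ by $o(1)$ in $L^1$. The law of large numbers for U-statistics with an integrable kernel, applied given $x_1,\dots,x_i$, then yields
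$$Z_n\to\{(1-\kappa)\gamma\}^{d-i}\;\E[\Delta_\tau\mid x_1,\dots,x_i]\quad\text{in }L^1\;.$$

Modifying $i$ errors does not affect Lemma~\ref{lem:quad} or the limits of $q_n$ and $W_n'$. Since $-\Xi-\zeta(g)\in\partial Q_n(u)$, we have $\zeta(g)=W_n'-\gamma Cu+o_P(1)$. Put $y=z(t,\eta)+\gamma Cu$. Then $T=y-W_n'+o_P(1)$, and $Q_n^T$ converges in probability to the function $Q$ with $W=y$. By the last assertion of Lemma~\ref{lem:regular}, $M_n\to M^y$, and all optimal pairs at $t$ tend to $(u,z(t,\eta))$. If $u$ has model $s$ and all coordinates of $\eta$ lie in $(-t,t)$, it follows that $k_n(t)\to1$. For $u$ with model $s$, we thus have
$$\Theta_n=\iint q(y-W_n')\,\chi(M^y)\,\rd\eta\,\rd t+o_P(1)\;.$$

\noindent\textbf{Step 3.} The vector $W_n'$ is asymptotically independent of $x_1,\dots,x_i$. Moreover $\int_{\cB}f(\psi^{-1}(b))\,\rd b=\kappa\gamma$. By \eqref{eq:conv} and dominated convergence, \eqref{eq:palm} tends to
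\begin{equation}\label{eq:final}
\frac{\gamma^d}{d!}\sum_{i=0}^d\binom di\kappa^i(1-\kappa)^{d-i}\,\E\big|\E[\Delta_\tau\mid x_1,\dots,x_i]\big|\;\iiint\varphi(y)\,\chi(M^y)\,\rd\eta\,\rd t\,\rd u\;.
\end{equation}
Here $u$ ranges over the vectors with model $s$; the bound $|u|\leq R$ is implied by $M^y\geq|u|$.

By \eqref{eq:EDelta}, the linear map $(u,t,\eta)\mapsto y$ has Jacobian $\gamma^d|\E\Delta_\tau|/d!$. The image of the domain of integration is the set of $y$ for which $\hu^y$ has a knot of type $\tau$ in $(0,L)$. If $a_\tau\neq\sigma$, then \eqref{eq:final} therefore equals
$$m_\tau(\kappa)\;\E\big[\chi(M)\,\1_{\{\tau\in\{\tau_1,\dots,\tau_K\}\}}\big]\;.$$
If $a_\tau=\sigma$ and $\kappa=0$, it vanishes. Summing over the types completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ac}]
The number $K^y$ is bounded and locally constant on the set of regular $y$, and $M^y$ is continuous in $y$. Since $\kappa=0$, Theorem~\ref{theo:mean} gives
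$$\E[(K_n-K^{W_n})\,\chi(M_n)\1_{\Omega_n}]\to0\;.$$
By Proposition~\ref{prop:coarse}, $K_n\geq K^{W_n}$ with probability tending to one. So the negative part of the integrand has vanishing mean, and then so does its positive part. As $M_n$ is tight, $K_n=K^{W_n}$ with probability tending to one. All the $r_l$ in Proposition~\ref{prop:coarse} then equal $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lad}]
Apply Theorems~\ref{theo:pl} and~\ref{theo:poisson} with $\mu=\frac12f(0)\,\mathrm{Law}(2x_1)$. Multiplying $\mu$ by a constant amounts to rescaling $e$ and $w$, which leaves the law of $\cH$ unchanged. Hence $\pi^\mu_\tau$ does not depend on $f$.
\end{proof}

\end{document}
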